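\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[linesnumbered,boxed,ruled]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Recovering Univariate Functions from Two Directional Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ferr\`a, Casacuberta and Pujol locate the local extrema of a piecewise linear function from three directional persistence diagrams under a general position assumption, and approximate the non-degenerate extrema of a smooth function from five. We lower both numbers to two, which is optimal, and remove general position, smoothness and non-degeneracy. The second direction is taken close enough to the first.

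For rough functions, any two directions recover the entire function. We prove this for a residual set of continuous functions and, by an explicit inversion formula, almost surely for every piecewise linear or smooth signal with added Brownian noise of any positive intensity. If the signal is only continuous, then the triple points of any three directions are almost surely the critical points of the noisy function, and they are dense in its graph.
\end{abstract}

\section*{Introduction}

The \emph{persistent homology transform} (PHT) of a subset of $\R^d$ records, for every unit vector $v$, the persistence diagrams of the height function $x\mapsto x\cdot v$. It was introduced in \cite{TMB} and it is injective on finite simplicial complexes \cite{CMT,GLM,TMB}. Much work has been devoted to the number of directions that a reconstruction requires. The vertices of a plane graph can be found from three augmented diagrams, the third direction being chosen in view of the first two \cite{Belton}. Upper bounds for complexes of any dimension are given in \cite{CMT,FMMSW}, and lower bounds in \cite{FMMM,FMS}. All these bounds concern shapes with finitely many cells.

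Graphs of functions of one variable were studied by Ferr\`a, Casacuberta and Pujol \cite{FCP}. Each finite coordinate of a directional diagram defines a \emph{critical line} in the plane. Their main theorem \cite[Theorem~2.3]{FCP} identifies the critical points of a piecewise linear function with the \emph{triple points} where critical lines of three directions meet. It has two hypotheses. The directions must be admissible, which they guarantee by taking critical lines flatter than every segment of the graph. Moreover, no critical line may contain two triple points; when one direction is vertical, this fails as soon as two critical points have the same height. For smooth functions they use five directions, and prove convergence at critical points with nonzero second derivative \cite[Theorem~2.5]{FCP}.

We show that two directions are enough. In the piecewise linear case, the vertical diagram and a nearby one give the critical points exactly, with no general position assumption (Theorem~\ref{PL}). Besides the slope bound of \cite{FCP}, the second direction has to satisfy one inequality, which is read from the first diagram and is necessary up to a constant factor. The same algorithm converges for every continuous function with finitely many local extrema, and a third direction certifies its error (Theorem~\ref{Smooth}).

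Our main results concern functions with infinitely many critical points. Here no condition on the directions is needed, and the whole graph is recovered. A typical continuous function, in the sense of Baire, is determined among all continuous functions by its diagrams in any two directions (Theorem~\ref{Baire}). If Brownian noise of any positive intensity is added to a piecewise linear or smooth signal, then the resulting function is almost surely given by an explicit formula in terms of its diagrams in any two prescribed directions (Theorem~\ref{Main}). Finally, the conclusion of \cite[Theorem~2.3]{FCP} holds for any three directions and almost every continuous function, in the sense of prevalence (Theorem~\ref{Three}). We know of no earlier result in which finitely many directions of the PHT determine a typical continuous function or a Brownian path.

Several ingredients come from earlier work. Reading a position from the change of a critical height with the direction goes back to \cite{TMB}, and choosing a direction from the gaps between known heights is an idea of \cite{Belton}. The decomposition of a path at a given scale is due to Neveu and Pitman \cite{NP}, and it was applied to barcodes by Perez \cite{Perez}. Diagrams of Brownian paths in a single direction are studied in \cite{Bar,CD,Perez}; in particular, the short bars determine the local time \cite{Perez}. With two directions, this yields the two marginals of a measure carried by the graph. The new step is to obtain the measure itself from the correlation between the \emph{fluctuations} of the two diagrams. It was suggested by the central limit theorem for truncated variation of \L ochowski and Mi\l o\'s \cite{LM}, although we do not use that theorem.

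\section{Critical points and long bars}

All functions are continuous and defined on $[0,1]$; other intervals reduce to this one by an affine substitution. We denote by $\Cr(f)$ the set of points $(x,f(x))$ such that $x$ is a local minimum of $f$ in $[0,1]$ or a local maximum in $(0,1)$, and call them \emph{critical points}. Thus maxima at the boundary are left out, as in \cite[Theorem~2.3]{FCP}.

For a function $g$ and $u<t$, let $r_g(u,t)$ be the rank of the map $H_0(\{g\le u\})\to H_0(\{g\le t\})$. This is the largest number of points where $g\le u$ that are pairwise separated by points where $g>t$. It is finite, and right-continuous in both variables. The \emph{persistence diagram} $D(g)$ is the multiset of \emph{bars} $(\beta,\delta)$, with birth $\beta$, death $\delta\le\infty$ and length $\delta-\beta>0$, characterized by
\begin{equation}\label{rank}
r_g(u,t)=\#\{(\beta,\delta)\in D(g)\mid \beta\le u,\ \delta>t\};
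\end{equation}
see \cite{CSGO}. Its only infinite bar is $(\min g,\infty)$.

We label the direction $e^{i\theta}$, where $0<\theta<\pi$, by $s=\cot\theta$, so that $s=0$ is vertical. Up to the known factor $\sin\theta$, the height function on the graph of $f$ is
\[
f^s(x)=f(x)+sx.
\]
We write $D_s(f)=D(f^s)$. The \emph{critical lines} in the direction $s$ are the lines $y+sx=t$, where $t$ is a finite coordinate of $D_s(f)$.

A \emph{$c$-rise} of $g$ on an interval is a pair $x<z$ in that interval with $g(z)-g(x)\ge c$. A \emph{$c$-fall} is a $c$-rise of $-g$.

\begin{definition}\label{skeleton}
For $c>0$, a \emph{$c$-skeleton} of $g$ is a sequence
\[
0=q_0\le p_0<q_1<p_1<\dots<q_m<p_m\le q_{m+1}=1
\]
with the following properties:
\begin{itemize}
\item[(a)] $p_i$ minimizes $g$ on $[q_i,q_{i+1}]$ for $0\le i\le m$, and $q_i$ maximizes $g$ on $[p_{i-1},p_i]$ for $1\le i\le m$.
\item[(b)] $g(q_i)\ge\max\{g(p_{i-1}),g(p_i)\}+c$ for $1\le i\le m$.
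\item[(c)] There is no $c$-rise on $[q_i,p_i]$ and no $c$-fall on $[p_i,q_{i+1}]$ for $0\le i\le m$.
\end{itemize}
\end{definition}

The next three facts are essentially known \cite{NP,Perez}. We prove them in the form that we need.

\begin{prop}\label{long}
Given a $c$-skeleton of $g$, the bars of $D(g)$ of length at least $c$ have births $g(p_0),\dots,g(p_m)$ and finite deaths $g(q_1),\dots,g(q_m)$, counted with multiplicity.
\end{prop}

\begin{proof}
By compactness, (c) also holds for some $c'$ with $0<c'<c$. Let $t-u>c'$. If $x\in[q_i,q_{i+1}]$ and $g(x)\le u$, then $g(p_i)\le u$, and $g\le t$ between $x$ and $p_i$. Moreover, $g\le t$ on $[p_{i-1},p_i]$ if and only if $g(q_i)\le t$. Hence $r_g(u,t)=r_{\tilde g}(u,t)$, where $\tilde g$ is the function on $[p_0,p_m]$ that interpolates $g$ linearly at $p_0,q_1,\dots,q_m,p_m$. By \eqref{rank} and inclusion--exclusion, $g$ and $\tilde g$ have the same bars of length greater than $c'$. The bars of $\tilde g$ have the stated births and deaths, and their lengths are at least $c$ by~(b).
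\end{proof}

To construct a skeleton, put $\tau_0=0$ and define, with $\inf\emptyset=\infty$,
\begin{align*}
\tau_{2i+1}&=\inf\{x\in[\tau_{2i},1]\mid g(x)-\textstyle\min_{[\tau_{2i},x]}g=c\},\\
\tau_{2i+2}&=\inf\{x\in[\tau_{2i+1},1]\mid \textstyle\max_{[\tau_{2i+1},x]}g-g(x)=c\}.
\end{align*}
By uniform continuity there is a largest $m$ with $\tau_{2m}\le1$. Let $p_i$ minimize $g$ on $[\tau_{2i},\min\{\tau_{2i+1},1\}]$ for $0\le i\le m$, and let $q_i$ maximize $g$ on $[\tau_{2i-1},\tau_{2i}]$ for $1\le i\le m$. Then
\begin{equation}\label{values}
g(\tau_{2i})=g(q_i)-c\quad(1\le i\le m),\qquad g(\tau_{2i+1})=g(p_i)+c\quad(\tau_{2i+1}\le 1).
\end{equation}
The \emph{trend} of $g$ at scale $c$ is the function $\eps$ that equals $(-1)^{i+1}$ on $[\tau_i,\tau_{i+1})$.

\begin{prop}\label{trend}
The points $p_i$, $q_i$ form a $c$-skeleton. If $g$ has a $c$-rise and no $c$-fall on an interval $[u,x]$, then $\eps(x)=1$; if it has a $c$-fall and no $c$-rise, then $\eps(x)=-1$. Whenever the oscillation of $g$ on $[u,x]$ is at least $c$, the value $\eps(x)$ is an odd function of the increments of $g$ on $[u,x]$.
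\end{prop}

\begin{proof}
All intervals are intersected with $[0,1]$. On $[p_i,\tau_{2i+1})$ we have $g(p_i)\le g<g(p_i)+c$. Hence, after $\tau_{2i+1}$, the running maximum from $p_i$ equals the running maximum from $\tau_{2i+1}$. It follows that on $[p_i,\tau_{2i+2})$ there is no $c$-fall and $g\ge g(p_i)$. In the same way, for $i\ge1$ we have $g(q_i)-c<g\le g(q_i)$ on $[q_i,\tau_{2i})$, and on $[q_i,\tau_{2i+1})$ there is no $c$-rise and $g\le g(q_i)$. There is no $c$-rise on $[q_0,\tau_1)$ either. Together with \eqref{values} and the choice of $p_i$ and $q_i$, this gives (a), (b) and~(c).

Suppose that $[u,x]$ carries a $c$-rise and that $\tau_{2i}\le x<\tau_{2i+1}$. Then $u<q_i$, so $i\ge1$ and $[u,x]$ also carries the $c$-fall from $q_i$ to $\tau_{2i}$. The argument for falls is symmetric, and the second claim follows.

For the last claim, take the largest $u'\ge u$ such that $[u',x]$ carries a $c$-rise or a $c$-fall. It cannot carry both, since both would start at $u'$ and their other ends would contradict the maximality of $u'$. Now apply the second claim to $[u',x]$.
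\end{proof}

\begin{prop}\label{coords}
Every finite coordinate of $D(g)$ is the height of a point of $\Cr(g)$. Conversely, the height of every strict extremum in $\Cr(g)$ is a coordinate of $D(g)$.
\end{prop}

\begin{proof}
The first claim follows from Propositions~\ref{long} and~\ref{trend}. Let $\xi$ be the only minimizer of $g$ on a closed interval $I$ that is a neighbourhood of $\xi$ in $[0,1]$. Choose $c>0$ such that $g\ge g(\xi)+c$ at the ends of $I$ other than $\xi$, and take a $c$-skeleton. If $\xi\in(p_i,q_{i+1}]$, then $p_i\notin I$ by (a), so the left end of $I$ and $\xi$ form a $c$-fall, contradicting (c). Similarly $\xi\notin[q_i,p_i)$. Hence $\xi$ is one of the~$p_i$.

For an interior maximum, choose $I$ and $c$ analogously. If $\xi\in[p_i,q_{i+1})$, then either $q_{i+1}=1$ or $q_{i+1}\notin I$, so $\xi$ and the right end of $I$ contradict (c). Similarly $\xi\notin(q_i,p_i]$. Hence $\xi$ is one of $q_1,\dots,q_m$.
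\end{proof}

\section{Reconstruction of critical points}

In this section $f$ has finitely many local extrema, so it is strictly monotone between consecutive ones. Let $p_0<\dots<p_m$ be its local minima and $q_1<\dots<q_m$ its interior local maxima, and put $q_0=0$, $q_{m+1}=1$. These points form a $c$-skeleton for small $c$, so the finite coordinates of $D_0(f)$ are the heights of the critical points. Let $\gamma$ be the smallest \emph{positive} difference between two of these coordinates, with $\gamma=\infty$ if $m=0$. Thus $\gamma$ is known from $D_0(f)$, and repeated heights are allowed. Define
\[
\beta_i(s)=\min_{[q_i,q_{i+1}]}f^s\quad(0\le i\le m),\qquad \delta_i(s)=\max_{[p_{i-1},p_i]}f^s\quad(1\le i\le m).
\]
Tilting the direction may create bars unrelated to the critical points of $f$, but these can be recognized by their length.

\begin{prop}\label{tilt}
If $0<|s|<\gamma/2$, then the bars of $D_s(f)$ longer than $|s|$ have births $\beta_0(s),\dots,\beta_m(s)$ and finite deaths $\delta_1(s),\dots,\delta_m(s)$.
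\end{prop}

\begin{proof}
Let $\beta_i(s)$ and $\delta_i(s)$ be attained at $p_i'$ and $q_i'$, and put $q_0'=0$, $q'_{m+1}=1$. By Proposition~\ref{long}, it suffices to show that these points form a $c$-skeleton of $f^s$ whenever $|s|<c<\gamma-|s|$. We have
\[
f(p_i')\le f(p_i)+|s|,\qquad f(q_i')\ge f(q_i)-|s|,
\]
and hence $f(q_i')>f(p_i')$ for $1\le i\le m$. If $p_i'\le q_i'$, both points would lie in $[q_i,p_i]$, where $f$ decreases. Thus $q_i'<p_i'$, and likewise $p_{i-1}'<q_i'$.

If $q_i'\le x<q_i$, then $f(x)\ge f(q_i')\ge f(p_i)+\gamma-|s|$, so $f^s(x)>f^s(p_i)\ge\beta_i(s)$. The same holds if $q_{i+1}<x\le q'_{i+1}$. This proves (a) for minima, and the case of maxima is symmetric. Property (b) holds since $\delta_i(s)-\beta_j(s)\ge f^s(q_i)-f^s(p_j)\ge\gamma-|s|$ for $j=i-1,i$.

For (c), let $q_i'\le x<z\le p_i'$. If $x<q_i$, then $f^s(z)-f^s(x)\le f^s(q_i')-f^s(x)\le|s|$, by (a) and because $f$ increases on $[q_i',q_i]$. If $z>p_i$, then similarly $f^s(z)-f^s(x)\le f^s(z)-f^s(p_i')\le|s|$. In the remaining case $f(z)\le f(x)$, and the same bound holds. Falls are treated in the same way.
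\end{proof}

\noindent
\textbf{The two-line algorithm.}
Compute $\gamma$ from $D_0(f)$ and take $0<|s|<\gamma/2$. Discard the bars of $D_s(f)$ of length at most $|s|$. For each remaining finite coordinate $t$, find the nearest coordinate $y$ of $D_0(f)$ and return the point $((t-y)/s,\,y)$, where the two critical lines meet. Label it as a minimum if $t$ is a birth and as a maximum otherwise (Algorithm~\ref{alg}).

\medskip

Since $|\beta_i(s)-f(p_i)|\le|s|<\gamma/2$, the coordinate nearest to $\beta_i(s)$ is $f(p_i)$, and similarly for maxima. Hence the output consists of the points $(\hat p_i(s),f(p_i))$ and $(\hat q_i(s),f(q_i))$, where
\begin{equation}\label{hat}
\hat p_i(s)=\frac{\beta_i(s)-f(p_i)}{s},\qquad \hat q_i(s)=\frac{\delta_i(s)-f(q_i)}{s}.
\end{equation}
For diagrams with at most $n$ bars, sorting and searching take $O(n\log n)$ operations. The rolling ball algorithm of \cite{FCP} takes $O(n^2)$.

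\subsection{The piecewise linear case}

\begin{thm}\label{PL}
Let $f$ be piecewise linear without horizontal segments, and let $\mu$ be the least absolute value of its slopes. If $0<|s|<\gamma/2$ and $|s|\le\mu$, then the two-line algorithm returns exactly $\Cr(f)$ from $D_0(f)$ and $D_s(f)$.
\end{thm}

\begin{proof}
The function $f^s$ is nonincreasing where $f$ decreases and nondecreasing where $f$ increases. Hence $\beta_i(s)=f(p_i)+sp_i$ and $\delta_i(s)=f(q_i)+sq_i$, and the claim follows from \eqref{hat}.
\end{proof}

The bound by $\mu$ is the one that guarantees admissibility in \cite[Proposition~2.2]{FCP}. The first direction need not be vertical, since the theorem can be applied to $f^{s_0}$ for any $|s_0|<\mu$.

Suppose that $f$ is linear between consecutive extrema and that its boundary values are supplied, as they are in \cite{FCP}. If $f(0)$ and $f(1)$ are included in the computation of $\gamma$, then $\mu\ge\gamma$. Therefore \emph{every} such function is completely recovered from two diagrams, without any prior knowledge of its slopes.

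Neither the number of directions nor the dependence on $\gamma$ can be essentially improved.

\begin{prop}\label{sharp}
For every $s$ there are two piecewise linear functions with $\mu>|s|$ that have the same diagram $D_s$ and different critical points. For every $s>0$ there are two such functions with $\gamma=s/4$ that also have the same diagram $D_0$.
\end{prop}

\begin{proof}
Take $f$ with $\mu>|s|$ and one interior extremum. Let $g^s=f^s\circ\varphi$, where $\varphi$ is a piecewise linear homeomorphism of $[0,1]$ with slopes close to $1$ that moves this extremum. Then $f$ and $g$ prove the first claim.

For the second, let $f$ and $g$ take the value $2s$ at $0$, $\frac12$ and $1$. Let the other vertices be $(\frac18,\frac s4)$ and $(\frac78,0)$ for $f$, and $(\frac38,0)$ and $(\frac58,\frac s4)$ for $g$. In both cases $D_0=\{(0,\infty),(\frac s4,2s)\}$ and $D_s=\{(\frac{3s}8,\infty),(\frac{7s}8,\frac{5s}2)\}$.
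\end{proof}

\subsection{The smooth case and beyond}

The next result applies to smooth functions with arbitrarily flat extrema. In fact no differentiability is used.

\begin{thm}\label{Smooth}
Let $f$ be continuous with finitely many local extrema. For $0<|s|<\gamma/2$, the two-line algorithm returns one point for each critical point, with the correct type and height. The returned abscissas converge to the true ones as $s\to0$, and
\begin{equation}\label{bracket}
\hat p_i(s)\le p_i\le\hat p_i(-s),\qquad \hat q_i(-s)\le q_i\le\hat q_i(s)\qquad(s>0).
\end{equation}
If $|f(x)-f(\xi)|\ge\kappa|x-\xi|^d$ near the abscissa $\xi$ of a critical point, where $\kappa>0$ and $d>1$, then the error at $\xi$ is at most $(|s|/\kappa)^{1/(d-1)}$ for small $|s|$.
\end{thm}

\begin{proof}
The first claim was shown above. With $p_i'$ as in Proposition~\ref{tilt},
\[
f(p_i)+sp_i'\le f(p_i')+sp_i'=\beta_i(s)\le f(p_i)+sp_i.
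\]
This gives \eqref{bracket} and shows that $\hat p_i(s)$ lies between $p_i$ and $p_i'$. It also gives $f(p_i')-f(p_i)\le|s|\,|p_i'-p_i|$. Since $p_i$ is the only minimizer of $f$ on $[q_i,q_{i+1}]$, we infer that $p_i'\to p_i$. Under the growth assumption, $\kappa|p_i'-p_i|^{d-1}\le|s|$ for small $|s|$. Maxima are symmetric.
\end{proof}

Thus there are no false positives or false negatives, and the directions $0$, $s$, $-s$ enclose each critical point in a known interval. If several critical points share type and height, one sorts their lower bounds and their upper bounds; the $j$-th of each enclose the $j$-th point. Halving $s$ until all intervals are short enough achieves any prescribed precision. For a piecewise linear function with unknown $\mu$, the intervals reduce to points after finitely many steps, which certifies that the answer is exact.

\section{Reconstruction of the whole function}

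Finitely many directions cannot determine every function. For instance, each directional diagram of a strictly convex function is a single bar and gives a single supporting line. We now show that this behaviour is exceptional.

\subsection{Typical continuous functions}

\begin{thm}\label{Baire}
There is a dense $G_\delta$ subset of $C[0,1]$ whose elements $f$ have the following property. If $s_0\ne s_1$ are any two directions and $g$ is any continuous function with $D_{s_0}(g)=D_{s_0}(f)$ and $D_{s_1}(g)=D_{s_1}(f)$, then $g=f$.
\end{thm}

\begin{proof}
For a rational $\xi\in(0,1)$ and an integer $l\ge1$, consider the following condition on $f$. Whenever $|s_0|,|s_1|\le l$, $|s_1-s_0|\ge1/l$, and $g$ has the same diagrams as $f$ in these directions, there is an $x$ with $|x-\xi|\le1/l$ and $|g(x)-f(\xi)|\le1/l$. Let $U(\xi,l)$ be the interior of the set of such $f$. By continuity of $g$, every $f$ in the intersection of all the sets $U(\xi,l)$ has the required property. By Baire's theorem, it remains to prove that $U(\xi,l)$ is dense.

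Let $f_0$ be piecewise linear with $n$ pieces and equal to a constant $y$ near $\xi$; such functions are dense. For small $c>0$, put $w=c/l$ and $J=[\xi,\xi+w]$. Let $f_1$ agree with $f_0$ outside $J$ and zigzag on $J$ between the heights $y$ and $y+10c$, taking the value $y$ at $M=(n+1)\lceil1/w\rceil+1$ points. We check the condition for every $f$ with $\|f-f_1\|_\infty<c$.

Let $u=y+s_0\xi+2c$. Then $r_{f^{s_0}}(u,u+6c)\ge M$, and the same holds for $g^{s_0}$ by \eqref{rank}. Hence some closed interval $J'$ of length at most $w$ contains $n+2$ points where $g^{s_0}\le u$, separated by points where $g^{s_0}>u+6c$. Let $x^*$ maximize $(s_1-s_0)x$ on $J'$, and put $u'=u+(s_1-s_0)x^*$. Since $(s_1-s_0)x$ varies by at most $2c$ on $J'$,
\[
r_{f^{s_1}}(u',u'+4c)=r_{g^{s_1}}(u',u'+4c)\ge n+2.
\]
Therefore the level set $\{f_1^{s_1}=u'+2c\}$ has at least $2n+2$ components. Each of the $n+1$ linear pieces outside $J$ meets at most one of them, so the level set meets $J$. On $J$ we have $-c\le f_1^{s_1}-y-s_1\xi\le11c$, while
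\[
u'+2c-y-s_1\xi=4c+(s_1-s_0)(x^*-\xi).
\]
It follows that $|x^*-\xi|\le7cl$. Take $x\in J'$ with $g^{s_0}(x)=u$. Then $|x-\xi|\le8cl$ and $|g(x)-f(\xi)|\le3c+8cl^2$. Thus $f_1\in U(\xi,l)$ for all small $c$, and $\|f_1-f_0\|_\infty\le10c$.
\end{proof}

\subsection{Signals with Brownian noise}

The previous proof relies on a burst of oscillations that singles out one place of the graph. A Brownian path is equally rough everywhere, so a different method is needed. Let $B$ be a standard Brownian motion on $[0,1]$. We use It\^o calculus as in \cite{RY}, together with the \emph{Cameron--Martin theorem}: if $\varphi$ is absolutely continuous, $\varphi(0)=0$ and $\varphi'\in L^2$, then the law of $B+\varphi$ has density $\exp(\int\varphi'\,dB-\frac12\int\varphi'^2\,dx)$ with respect to the law of~$B$.

For a diagram $D$, a polynomial $\Phi$ and $c>0$, consider the finite sum
\[
S_c(D,\Phi)=\sum_{\substack{(\beta,\delta)\in D\\ c\le\delta-\beta<\infty}}\big(\Phi(\delta-c)-\Phi(\beta+c)\big).
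\]

\begin{thm}\label{Main}
Let $f=h+\sigma B$, where $\sigma>0$ and $h$ is absolutely continuous with $h'\in L^2$, and let $s_0\ne s_1$ be any two directions. Almost surely, for all polynomials $\Phi$ and $\Psi$, the numbers $a_k=S_{2^{-k}}(D_{s_0}(f),\Phi)$ and $b_k=S_{2^{-k}}(D_{s_1}(f),\Psi)$ satisfy
\begin{equation}\label{formula}
\lim_{n\to\infty}\bigg[\frac1n\sum_{k=1}^na_kb_k-\frac1{n^2}\sum_{k=1}^na_k\sum_{k=1}^nb_k\bigg]
=\frac{\sigma^2}4\int_0^1\Phi'(f^{s_0}(x))\,\Psi'(f^{s_1}(x))\,dx.
\end{equation}
Consequently, $f$ is almost surely recovered from $D_{s_0}(f)$ and $D_{s_1}(f)$ by a procedure that depends neither on $h$ nor on~$\sigma$.
\end{thm}

The procedure is the following. For $\Phi'(u)=u^i$ and $\Psi'(v)=v^j$, the limits \eqref{formula} are the moments of the image of the measure $\frac14\sigma^2dx$ under $x\mapsto(f^{s_0}(x),f^{s_1}(x))$. A compactly supported measure is determined by its moments. Its support is the image of the graph of $f$ under the invertible linear map $(x,y)\mapsto(y+s_0x,\,y+s_1x)$.

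To prove \eqref{formula}, by bilinearity we may fix $\Phi$ and $\Psi$. By the Cameron--Martin theorem we may assume that $f^{s_0}=h(0)+\sigma B$. After dividing heights by $\sigma$ and replacing $\Phi(u)$, $\Psi(u)$ by $\Phi(\sigma u)$, $\Psi(\sigma u)$, the two height functions become
\[
X_x=y_0+B_x,\qquad Y_x=X_x+sx,
\]
for constants $y_0$ and $s\ne0$, and the factor $\sigma^2$ disappears. The scales become $c_k=c_02^{-k}$. We will show that the averages of $a_k$, $b_k$ and $a_kb_k$ all converge, so finitely many terms may be dropped. Thus we assume that $c_0\le1$ and $10|s|c_0^{1/2}\le1$.

For $k\ge1$, let $\eps_k$ and $\tilde\eps_k$ be the trends of $X$ and $Y$ at scale $c_k$. They are right-continuous and adapted to the filtration $(\mathcal F_x)$ of $B$. The letter $C$ denotes constants that do not depend on the scales. We show first that the two trends nearly agree, and then that trends at distant scales are nearly uncorrelated.

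\medskip
\noindent
\textbf{Comparison of directions.}

\begin{prop}\label{agree}
$\E\int_0^1|\eps_k-\tilde\eps_k|\,dx\le Cc_k^{1/4}$.
\end{prop}

\begin{proof}
Write $c=c_k$, $T=c^{3/2}$ and $\eta=|s|T$, so that $10\eta\le c$. Fix $x\ge T$, and extend $W_t=X_{x-t}-X_x$ to a Brownian motion on $[0,\infty)$. Let $\rho$ be the first time at which the oscillation of $W$ equals $c-2\eta$. Then $W_\rho$ is the maximum or the minimum of $W$ on $[0,\rho]$. In the first case, let $\rho'$ be the first time after $\rho$ at which $W-W_\rho$ leaves $(-c/2,3\eta)$; in the second case use $(-3\eta,c/2)$. By the strong Markov property, the exit is at the far end with probability at most $6\eta/c$. Since $|W|\le2c$ on $[0,\rho']$, we also have
\[
\PP(\rho'>T)\le\PP(|W_T|\le2c)\le2c^{1/4}.
\]

Suppose that the exit is at the near end and $\rho'\le T$, say in the first case. Then on $[0,\rho']$ the path $W$ has a $(c+\eta)$-rise and never falls by more than $\max\{c-2\eta,\,c/2+3\eta\}=c-2\eta$. The increments of $X$ and $Y$ on $[x-\rho',x]$ differ by at most $\eta$. Hence both $X$ and $Y$ have a $c$-fall and no $c$-rise there, and $\eps_k(x)=\tilde\eps_k(x)$ by Proposition~\ref{trend}. Therefore $\PP(\eps_k(x)\ne\tilde\eps_k(x))\le6|s|c^{1/2}+2c^{1/4}$ for $x\ge T$, and the claim follows by integration.
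\end{proof}

\noindent
\textbf{Comparison of scales.}
Put $\eps_0=1$, and write $\|\cdot\|_p$ for the norm of $L^p(\PP)$.

\begin{prop}\label{decor}
Let $A$ be a continuous adapted process with $\|A_x\|_2\le K$ and $\|A_x-A_u\|_2\le K|x-u|^{1/2}$ for all $x,u$. Then, for $0\le j<k$,
\[
\Big|\,\E\int_0^1\eps_j\,\eps_k\,A\,dx\,\Big|\le CK\,2^{-(k-j)/2}.
\]
\end{prop}

\begin{proof}
Let $\eta=c_jc_k$, so that $\eta\le\eta/c_j^2=c_k^2/\eta=2^{-(k-j)}$. For $x\ge\eta$, let $O$ be the event that the oscillation of $X$ on $[x-\eta,x]$ is at least $c_k$. By Proposition~\ref{trend}, $\eps_k(x)1_O$ is an odd function of the increments on this interval. These increments are symmetric and independent of $\mathcal F_{x-\eta}$. Hence
\begin{equation}\label{cond}
\big|\E[\eps_k(x)\mid\mathcal F_{x-\eta}]\big|\le1-\PP(O)\le\PP(|B_\eta|<c_k)\le c_k/\sqrt\eta.
\end{equation}

Let $\nu_j$ be the number of sign changes of $\eps_j$. For $j\ge1$, extend $B$ to $[0,\infty)$. By the strong Markov property, symmetry and scaling, the differences $\tau_{i+1}-\tau_i$ at scale $c_j$ are independent copies of $c_j^2\tau$, for a fixed positive random variable $\tau$. The elementary renewal theorem gives $\E\nu_j\le C/c_j^2$, and this is trivial for $j=0$.

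Now we modify the integral in three steps. Removing $[0,\eta]$ changes its expectation by at most $K\eta$. Replacing $A_x$ by $A_{x-\eta}$ changes it by at most $K\sqrt\eta$. The set where $\eps_j(x)\ne\eps_j(x-\eta)$ has measure at most $\eta\nu_j$, so replacing $\eps_j(x)$ by $\eps_j(x-\eta)$ changes it by at most $2K(\eta\,\E\nu_j)^{1/2}$, by the Cauchy--Schwarz inequality. What remains is at most $Kc_k/\sqrt\eta$ in absolute value, by \eqref{cond}. Each of these four quantities satisfies the required bound.
\end{proof}

\noindent
\textbf{Convergence.}
We need a classical law of large numbers: if $|\E V_jV_k|\le C2^{-|k-j|/2}$ for all $j,k$, then $\frac1n\sum_{k\le n}V_k\to0$ almost surely. Indeed, both $n^{-2}\sum_{k\le n^2}V_k$ and $n^{-2}\sum_{n^2<k\le(n+1)^2}|V_k|$ have second moments $O(n^{-2})$, which are summable.

\begin{proof}[Proof of Theorem~\ref{Main}]
We first express $a_k$ as a stochastic integral. Write $c=c_k$ and use the skeleton of Proposition~\ref{trend}. By Proposition~\ref{long},
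\[
a_k=\sum_{i=1}^m\Phi(X_{q_i}-c)-\sum_{i=0}^m\Phi(X_{p_i}+c)+\Phi(\min X+c).
\]
On the other hand, \eqref{values} gives
\[
\int_0^1\frac{1+\eps_k}2\,d\Phi(X)=\sum_{i=1}^m\Phi(X_{q_i}-c)-\sum_{i=0}^{m}\Phi(X_{p_i}+c)+\Phi(z),
\]
where $z=X_1$ if $\tau_{2m+1}\le1$, and $z=X_{p_m}+c$ otherwise. In both cases $|z-X_1|\le c$. Hence, as $k\to\infty$,
\begin{equation}\label{ito}
2a_k=\alpha+\int_0^1\eps_k\,d\Phi(X)+o(1),
\end{equation}
where $\alpha=2\Phi(\min X)-\Phi(X_0)-\Phi(X_1)$ does not depend on $k$. In the same way, $2b_k=\tilde\alpha+\int_0^1\tilde\eps_k\,d\Psi(Y)+o(1)$. By It\^o's formula and isometry, the Cauchy--Schwarz inequality and Proposition~\ref{agree}, the second moment of $\int_0^1(\eps_k-\tilde\eps_k)\,d\Psi(Y)$ is at most $Cc_k^{1/8}$. This is summable, so $\tilde\eps_k$ may be replaced by $\eps_k$ with an error that tends to $0$ almost surely.

Call a family of continuous adapted processes $A$ \emph{regular} if for every finite $p$ there is a constant $K_p$, common to the family, with $\|A_x\|_p\le K_p$ and $\|A_x-A_u\|_p\le K_p|x-u|^{1/2}$. Polynomials in $X$ and $Y$ are regular, and regularity is preserved by sums and products. It is also preserved by forming $\int_0^x\eps_kA\,du$ and, by the Burkholder--Davis--Gundy inequality, $\int_0^x\eps_kA\,dB$, uniformly in~$k$.

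The drift terms in It\^o's formula for $\int\eps_k\,d\Phi(X)$ and $\int\eps_k\,d\Psi(Y)$ have the form $R_k(1)$, where $R_k(x)=\int_0^x\eps_kP\,du$ and $P$ is a polynomial in $X$ or $Y$. Proposition~\ref{decor} with $j=0$ gives
\[
\E R_k(1)^2=2\,\E\int_0^1\eps_kPR_k\,dx\le C2^{-k/2},
\]
so these terms tend to $0$ almost surely. Setting
\[
M_k(x)=\int_0^x\eps_k\Phi'(X)\,dB,\qquad N_k(x)=\int_0^x\eps_k\Psi'(Y)\,dB,
\]
we conclude that, almost surely,
\begin{equation}\label{reduced}
2a_k=\alpha+M_k(1)+o(1),\qquad 2b_k=\tilde\alpha+N_k(1)+o(1).
\end{equation}

Let $Q=\int_0^1\Phi'(X)\Psi'(Y)\,dx$. Since $\eps_k^2=1$, the product rule gives
\[
U_k:=M_k(1)N_k(1)-Q=\int_0^1\eps_kA_k\,dB,\qquad A_k=M_k\Psi'(Y)+N_k\Phi'(X).
\]
By It\^o's isometry,
\[
\E\,U_jU_k=\E\int_0^1\eps_j\eps_kA_jA_k\,dx,\qquad \E\,M_j(1)M_k(1)=\E\int_0^1\eps_j\eps_k\Phi'(X)^2\,dx,
\]
and similarly for $N_k(1)$. The family $A_jA_k$ is regular. Hence all these expectations are at most $C2^{-|k-j|/2}$ in absolute value, by Proposition~\ref{decor} if $j\ne k$ and trivially if $j=k$.

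By the law of large numbers, the averages of $M_k(1)$ and of $N_k(1)$ tend to $0$, and those of $M_k(1)N_k(1)$ tend to $Q$. The same argument shows that the averages of $M_k(1)^2$ and $N_k(1)^2$ converge, so the errors in \eqref{reduced} do not contribute to the averages of products. Thus the averages of $2a_k$, $2b_k$ and $4a_kb_k$ tend to $\alpha$, $\tilde\alpha$ and $\alpha\tilde\alpha+Q$. This proves \eqref{formula}.
\end{proof}

\subsection{Triple points of arbitrary noisy signals}

If $h$ is only continuous, then $h+\sigma B$ need not be a semimartingale and its short bars may come mostly from $h$. In this generality we return to triple points.

\begin{thm}\label{Three}
Let $f=h+\sigma B$, where $h$ is any continuous function and $\sigma>0$, and let $s_0,s_1,s_2$ be any three distinct directions. Almost surely, the set of triple points is equal to $\Cr(f)$, and its closure is the graph of~$f$.
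\end{thm}

The role of admissibility is played by the next fact, which is well known for $h=0$; see \cite{Vigon}.

\begin{prop}\label{cusp}
Let $f$ be as in Theorem~\ref{Three} and let $I\subseteq[0,1]$ be a closed interval of positive length. Almost surely, $f$ has a unique minimizer $\xi$ on $I$, and $(f(x)-f(\xi))/|x-\xi|\to\infty$ as $x\to\xi$ in~$I$.
\end{prop}

\begin{proof}
Divide $I$ into $N=2^k\ge4$ closed intervals $J_1,\dots,J_N$ of length $w$. Put $\eta=w^{3/4}$, $L=\lfloor w^{-1/4}\rfloor$ and $\psi_i(x)=\max\{0,\,1-\operatorname{dist}(x,J_i)/w\}$. For $0\le l\le L$, let $E_{i,l}$ be the set of functions $g$ such that $\min_{J_i}g=\min_Ig$ and
\[
l\eta\le\min_{I\cap\{\psi_i=0\}}g-\min_Ig<(l+1)\eta.
\]
If $g\in E_{i,0}$, then $g-\varphi\in E_{i,l}$, where $\varphi=l\eta(\psi_i-\psi_i(0))$. Since $\int\varphi'^2\,dx\le2l^2\eta^2/w\le2$, the Cameron--Martin density of this shift has $L^{10}$ norm bounded in terms of $\sigma$. H\"older's inequality gives
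\[
\PP(f\in E_{i,0})\le C\,\PP(f\in E_{i,l})^{9/10}.
\]
A function belongs to at most two of the sets $E_{i,l}$ with $l\ge1$, since $i$ determines $l$ and two possible values of $i$ differ by at most $1$. Summing over $i$ and $1\le l\le L$, and using H\"older's inequality again, we obtain
\[
\sum_i\PP(f\in E_{i,0})\le C\,(NL)^{1/10}/L\le Cw^{1/8}.
\]
By the Borel--Cantelli lemma, almost surely $f$ lies in no $E_{i,0}$ once $k$ is large. For such $k$, every minimizer $\xi$ satisfies $f(x)-f(\xi)\ge w^{3/4}$ for all $x\in I$ with $|x-\xi|\ge2w$. This gives uniqueness. Choosing $k$ with $2w\le|x-\xi|<4w$ gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Three}]
Apply Proposition~\ref{cusp} to $\pm f^s$, for all $s\in\mathbb Q\cup\{s_0,s_1,s_2\}$ and all intervals with rational ends. Almost surely, every local extremum of one of the functions $f^s$ is then a strict local extremum, of the same type, of all of them. By Proposition~\ref{coords}, the critical lines in each direction $s_j$ are exactly those that meet $\Cr(f)$. In particular, every critical point is a triple point.

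If $f$ had no local extremum inside some rational interval, then $f^s$ would be monotone on it for every rational $s$. Then $f$ would be affine on that interval, contradicting Proposition~\ref{cusp}. Hence $\Cr(f)$ is dense in the graph.

It remains to exclude other triple points. Put $\alpha_0=s_1-s_2$, $\alpha_1=s_2-s_0$ and $\alpha_2=s_0-s_1$, so that $\sum\alpha_j=\sum\alpha_js_j=0$. Consider the countably many functionals $F=\sum\alpha_je_j$ on $C[0,1]$, where $e_j(g)$ is the minimum or the maximum of $g^{s_j}$ on a rational interval $I_j$. Fix one of them, and let $\psi(x)$ be $x$ or $x^2$. Let $Z$ be the Borel set of those $g$ for which $0$ is an isolated zero of $\lambda\mapsto F(g+\lambda\psi)$. Every line parallel to $\psi$ meets $Z$ in a countable set. By Fubini's theorem, $\PP(f+\lambda\psi\in Z)=0$ for almost every $\lambda$, and hence $\PP(f\in Z)=0$ by the Cameron--Martin theorem. So we may assume that $f$ belongs to none of these sets~$Z$.

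A triple point lies on three lines $y+s_jx=e_j(f)$, where the intervals can be chosen so that $e_j(f)$ is attained at a single point $\xi_j$, with $(\xi_j,f(\xi_j))\in\Cr(f)$. Concurrence gives $F(f)=0$. Since the extremizers are unique, $\lambda\mapsto F(f+\lambda\psi)$ has derivative $\sum\alpha_j\psi(\xi_j)$ at $0$. This derivative vanishes because $f\notin Z$. Therefore $\sum\alpha_j\psi(\xi_j)=0$ for every polynomial $\psi$ of degree at most $2$. If one $\xi_j$ differed from the other two, a suitable $\psi$ would give $\alpha_j=0$, which is false. Hence $\xi_0=\xi_1=\xi_2$, and the triple point is $(\xi_0,f(\xi_0))$.
\end{proof}

The conditions imposed on $f$ in this proof define a Borel subset of $C[0,1]$ that does not depend on $h$, and every translate of it has full Wiener measure. Thus the conclusion holds for a prevalent set of continuous functions in the sense of~\cite{HSY}.

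\section{Discussion}

A single directional diagram does not change when the height function is reparametrized, so it cannot locate the features of a graph. The results above show that one more diagram supplies the missing information. When there are finitely many critical points, the two directions must be close, so that bars can be matched by their heights. For rough functions they may be far apart, because the short bars identify which parts of the two diagrams belong together.

The two results on full reconstruction from two directions are of different kinds. Theorem~\ref{Baire} gives uniqueness among all continuous functions, for all pairs of directions at once. Theorem~\ref{Main} gives a fixed procedure that succeeds with probability one for each given pair. It does not exclude that some exceptional continuous function has the same two diagrams. The procedure returns the noisy function, and hence the signal $h$ up to a uniform error of $\sigma\|B\|_\infty$, including the parts of its graph that contain no critical point.

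All our statements assume exact diagrams, and those of Section~3 use arbitrarily short bars. We have not studied how the error depends on the precision of the data. We also do not know whether two directions suffice under the hypotheses of Theorem~\ref{Three}.

\begin{thebibliography}{99}

\bibitem{Bar} Y. Baryshnikov, \emph{Time series, persistent homology and chirality}, arXiv:1909.09846.

\bibitem{Belton} R. L. Belton, B. T. Fasy, R. Mertz, S. Micka, D. L. Millman, D. Salinas, A. Schenfisch, J. Schupbach and L. Williams, \emph{Reconstructing embedded graphs from persistence diagrams}, Comput. Geom. 90 (2020), 101658.

\bibitem{CD} F. Chazal and V. Divol, \emph{The density of expected persistence diagrams and its kernel based estimation}, arXiv:1802.10457.

\bibitem{CSGO} F. Chazal, V. de Silva, M. Glisse and S. Oudot, \emph{The Structure and Stability of Persistence Modules}, Springer, 2016.

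\bibitem{CMT} J. Curry, S. Mukherjee and K. Turner, \emph{How many directions determine a shape and other sufficiency results for two topological transforms}, Trans. Amer. Math. Soc. Ser. B 9 (2022), 1006--1043.

\bibitem{FMMM} B. T. Fasy, M. Makarchuk, S. Micka and D. L. Millman, \emph{Too many or too few? Sampling bounds for topological descriptors}, arXiv:2511.12059.

\bibitem{FMMSW} B. T. Fasy, S. Micka, D. L. Millman, A. Schenfisch and L. Williams, \emph{A faithful discretization of verbose directional transforms}, arXiv:1912.12759.

\bibitem{FMS} B. T. Fasy, D. L. Millman and A. Schenfisch, \emph{How small can faithful sets be? Ordering topological descriptors}, arXiv:2402.13632.

\bibitem{FCP} A. Ferr\`a, C. Casacuberta and O. Pujol, \emph{Reconstruction of univariate functions from directional persistence diagrams}, arXiv:2203.01894.

\bibitem{GLM} R. Ghrist, R. Levanger and H. Mai, \emph{Persistent homology and Euler integral transforms}, J. Appl. Comput. Topol. 2 (2018), 55--60.

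\bibitem{HSY} B. R. Hunt, T. Sauer and J. A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.

\bibitem{LM} R. M. \L ochowski and P. Mi\l o\'s, \emph{On truncated variation, upward truncated variation and downward truncated variation for diffusions}, Stochastic Process. Appl. 123 (2013), 446--474.

\bibitem{NP} J. Neveu and J. Pitman, \emph{Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion}, S\'eminaire de Probabilit\'es XXIII, Lecture Notes in Math. 1372, Springer, 1989, 239--247.

\bibitem{Perez} D. Perez, \emph{On the persistent homology of almost surely $C^0$ stochastic processes}, arXiv:2012.09459.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{TMB} K. Turner, S. Mukherjee and D. M. Boyer, \emph{Persistent homology transform for modeling shapes and surfaces}, Inf. Inference 3 (2014), 310--344.

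\bibitem{Vigon} V. Vigon, \emph{Abrupt L\'evy processes}, Stochastic Process. Appl. 103 (2003), 155--168.

\end{thebibliography}

\begin{algorithm}[H]
\KwIn{Diagrams $D_0(f)$ and $D_s(f)$, where $0<|s|<\gamma/2$}
\KwOut{Critical points of $f$ (exact under the hypotheses of Theorem~\ref{PL})}
$H\leftarrow$ sorted list of the finite coordinates of $D_0(f)$\;
\For{$(\beta,\delta)\in D_s(f)$ with $\delta-\beta>|s|$}{
  $y\leftarrow$ element of $H$ nearest to $\beta$\;
  output the minimum $((\beta-y)/s,\,y)$\;
  \If{$\delta<\infty$}{
    $y\leftarrow$ element of $H$ nearest to $\delta$\;
    output the maximum $((\delta-y)/s,\,y)$\;
  }
}
\caption{Two-line algorithm}
\label{alg}
\end{algorithm}

\end{document}
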